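\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\pspace}{\textup{\textsc{Pspace}}}
\newcommand{\conp}{\textup{co-NP}}
\newcommand{\Prov}{\mathrm{Prov}}
\newcommand{\forces}{\Vdash}
\newcommand{\notforces}{\nVdash}

\title{Between Horn clauses and intuitionistic logic:\\
a trichotomy for positive schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Provability in intuitionistic propositional logic (IPC) reduces to
provability of implicational formulas of order three. We determine which
shapes of assumptions, added to Horn clauses, suffice for such a reduction.
Let $L$ be a finite set of formulas built with $\to,\wedge,\vee$. We prove
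that deriving a variable from Horn clauses and atomic instances of members
of~$L$ is in P, is \conp-complete, or is \pspace-complete, according to
decidable conditions on~$L$. Outside the third case, linear Kripke models
refute all unprovable judgements. For implicational schemes of order two
the conditions are syntactic. For schemes that may contain~$\bot$ we obtain
a dichotomy between \conp{} and \pspace, provided that $L$ contains
$\neg p\to q$ and either avoids disjunction or contains $p\to q\vee r$.
\end{abstract}

\section{Introduction}\label{sec:intro}

The reduction of SAT to 3-CNF-SAT shows that one simple kind of constraint
can express every problem in NP. Schaefer's theorem~\cite{Schaefer} says
much more. It tells, for every finite set of Boolean constraints, whether
that set would do as well, and it gives a polynomial algorithm in all the
other cases.

Schubert, Urzyczyn, and Zdanowski~\cite{SUZ} propose implicational
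intuitionistic logic as a counterpart of SAT for \pspace. Their main
theorem corresponds to the reduction to 3-CNF: provability in full IPC
reduces in logarithmic space to provability of implicational formulas of
order at most three. They also exhibit fragments complete for P, NP, and
\conp. The purpose of this paper is to take the step that corresponds to
Schaefer's theorem.

Fix a finite set $L$ of formulas, called schemes. The problem $\Prov(L)$
asks whether a variable follows in IPC from given assumptions, each of
which is a Horn clause or is obtained from a scheme by substituting atoms
for variables. The axioms used in the reduction of~\cite{SUZ} can be broken,
with fresh variables, into Horn clauses and formulas $(p\to q)\to r$.
So that reduction concerns one particular set~$L$. Small changes of the
scheme turn out to matter:
\[
\begin{array}{ll}
(p\to q)\to p & \text{gives a problem in P,}\\
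(p\to q)\to(q\to p)\to p\qquad & \text{gives a \conp-complete problem,}\\
(p\to q)\to q & \text{gives a \pspace-complete problem.}
\end{array}
\]
Moreover, two schemes that are separately in P can be \pspace-complete
together (Example~\ref{ex:union}).

Our main result, Theorem~\ref{thm:main}, classifies all finite sets of
positive (that is, $\bot$-free) schemes, of any order and with any number
of variables. Only the three complexities above occur. The borderline of
\pspace{} is drawn by two ways of turning a Kripke model into a chain. One
keeps only the root. The other, which we call a sweep, lists the states in
an order compatible with the model and intersects the valuations along the
final segments of the list. If one of these operations preserves all
schemes in~$L$, then $\Prov(L)$ is in \conp, and IPC agrees on it with the
G\"odel--Dummett logic of linear models~\cite{Dummett}. In every other case
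the whole of IPC reduces to $\Prov(L)$ in logarithmic space. Thus, unless
$\mathrm{NP}=\pspace$, we obtain a necessary and sufficient condition for a
fragment of this kind to replace order three in the theorem of~\cite{SUZ}.

The \pspace-completeness of IPC is due to Statman~\cite{Statman}, and the
normal form with assumptions $(p\to q)\to r$ has long been known, see
e.g.~\cite{HudelmaierH}. Apart from~\cite{SUZ}, the closest earlier work is
that of Mints~\cite{Mints}, who places certain subclasses of IPC in P and in
\conp, and of Hudelmaier~\cite{Hudelmaier96,HudelmaierH}, who studies
restricted programs with nested implications. These papers treat selected
syntactic classes. Orevkov~\cite{Orevkov} gives an exhaustive classification
of a different kind: it concerns conservativity of classical logic over
intuitionistic logic for classes defined by polarities of connectives. We
know of no earlier complexity classification for arbitrary positive schemes.

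Once only linear models matter, our problem becomes one about order
constraints, close to the temporal constraint problems classified by
Bodirsky and K\'ara~\cite{BK}. We do not need their theorem, but our
polynomial algorithm is that of Jeavons and Cooper~\cite{JC} for max-closed
constraints. The main new step is to show that \emph{every} failure of
completeness for linear models already yields \pspace-hardness, and to
recognize such failures from the schemes.

Section~\ref{sec:prelim} collects the definitions. In
Section~\ref{sec:switch} we isolate a configuration, called a switch, which
implies \pspace-hardness. Section~\ref{sec:linear} characterizes the sets of
positive schemes without a switch, and Section~\ref{sec:below} completes the
trichotomy. In Section~\ref{sec:two} we specialize it to formulas of order
three, and we treat two families of schemes with negation.
Section~\ref{sec:concl} lists what remains open.

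\section{Preliminaries}\label{sec:prelim}

We use standard facts about IPC and its Kripke semantics, for which
see~\cite{CZ}. All reductions are computable in logarithmic space.

\subsubsection*{Formulas and schemes}

Formulas are built with $\to,\wedge,\vee$ from \emph{atoms}, which are
variables and~$\bot$. Implication associates to the right and binds most
weakly, and $\neg\varphi$ is $\varphi\to\bot$. A formula is \emph{positive}
if it does not contain~$\bot$. For
$\Gamma=\{\gamma_1,\dots,\gamma_k\}$ we write $\Gamma\to p$ for
$\gamma_1\to\dots\to\gamma_k\to p$. Atoms have \emph{order} zero, and for
$k>0$ the order of an implicational formula $\Gamma\to p$ is one more than
the largest order in~$\Gamma$. A \emph{Horn clause} is a formula
$a_1\to\dots\to a_k\to b$, where $k\ge0$ and $a_1,\dots,a_k,b$ are atoms.

Throughout, $L$ is a finite set of formulas, called \emph{schemes}. An
\emph{instance} of a scheme results from substituting atoms, not necessarily
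distinct, for its variables. An \emph{$L$-context} is a finite set of Horn
clauses and instances of members of~$L$. An \emph{$L$-judgement} has the form
$\Gamma\vdash g$, where $\Gamma$ is an $L$-context and $g$ is a variable.
The problem $\Prov(L)$ is to decide whether an $L$-judgement is provable in
IPC. It always belongs to \pspace~\cite{Statman}.

\subsubsection*{Kripke models}

A \emph{model} is a finite Kripke model with a least state, the \emph{root}.
We write $V(w)$ for the set of variables forced at~$w$, among those under
consideration, and we identify sets of variables with Boolean valuations.
A state $w$ \emph{sees} $u$ if $w\le u$. Maximal states are called
\emph{final}. We write $M\forces\varphi$ if the root of~$M$
forces~$\varphi$. A judgement $\Gamma\vdash g$ is unprovable if and only if
it has a \emph{countermodel}, that is, a model $M$ with $M\forces\Gamma$ and
$M\notforces g$.

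A \emph{p-morphism} is a monotone map $f$ such that $f(w)\le u$ implies
$u=f(w')$ for some $w'\ge w$. The following facts will often be used
silently.
\begin{itemize}
\item If a p-morphism $f$ preserves the values of the variables
of~$\varphi$, then $w\forces\varphi$ iff $f(w)\forces\varphi$.
\item A model forces a Horn clause iff every $V(w)$ satisfies it
classically.
\item A state forcing all variables forces all positive formulas. Hence
adding or deleting such states does not affect positive formulas at the
other states.
\end{itemize}
A \emph{top} is a greatest state that forces all variables. By the last fact,
a top can be added to any model of positive formulas.

When $L$ is positive, we may assume that $L$-judgements do not
contain~$\bot$. Indeed, replace $\bot$ by a fresh variable $f$ and add the
clauses $f\to x$ for all variables $x$ of the judgement. A countermodel of
the old judgement becomes one of the new judgement if $f$ is forced nowhere.
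In the other direction, delete the states forcing~$f$. Both operations take
linearly ordered models to linearly ordered models.

\subsubsection*{Linear models and timings}

A \emph{timing} $t$ assigns nonnegative rationals to variables. It extends to
positive formulas by
\[
\begin{gathered}
t(\alpha\wedge\beta)=\max(t(\alpha),t(\beta)),\qquad
t(\alpha\vee\beta)=\min(t(\alpha),t(\beta)),\\
t(\alpha\to\beta)=
\begin{cases}0&\text{if }t(\beta)\le t(\alpha),\\
t(\beta)&\text{otherwise.}\end{cases}
\end{gathered}
\]
We say that $t$ \emph{satisfies} $\varphi$ if $t(\varphi)=0$. This is
invariant under \emph{rescaling}, that is, under composing $t$ with a strictly
increasing map that fixes~$0$. Timings with values in $\{0,1\}$ are Boolean
valuations, with $0$ standing for truth.

Given a linearly ordered model, let $t(x)$ be the number of states that do not
force~$x$. By induction, $t(\varphi)$ is the number of states that do not
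force~$\varphi$. Up to rescaling, every timing arises in this way. So a
$\bot$-free judgement $\Gamma\vdash g$ with $N$ variables has a linear
countermodel iff some timing satisfies $\Gamma$ and has $t(g)>0$. The values
can then be taken from $\{0,\dots,N\}$, and $N+1$ states suffice. A set $L$ of
positive schemes has the \emph{linear model property} if every unprovable
$L$-judgement has a linear countermodel.

A timing satisfies the clause $a_1\to\dots\to a_k\to b$ iff
$t(b)\le\max_i t(a_i)$, where $\max\varnothing=0$. It satisfies
\[
\pi(p,q)\;=\;((p\to q)\to p)\wedge(q\to p)
\]
iff $t(p)=0$ or $t(p)<t(q)$.

\section{Switches for polynomial space}\label{sec:switch}

In this section the schemes in $L$ need not be positive.

\subsubsection*{Implementations}

We need to simulate one scheme by others, with auxiliary variables. The
auxiliary variables may require new states, so the simulation has to say how
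two models are put together. A \emph{zigzag} from a model $K$ to a model $M$
is a relation $Z\subseteq K\times M$ that relates every state of $K$ to some
state of~$M$, and such that for all $(w,m)\in Z$:
\begin{itemize}
\item[] (forth) if $w\le w'$, then $(w',m')\in Z$ for some $m'\ge m$;
\item[] (back) if $m\le m'$, then $(w',m')\in Z$ for some $w'\ge w$.
\end{itemize}
Let $\theta$ be a positive formula with the set of variables~$X$. We say that
$L$ \emph{implements} $\theta$ if there are an $L$-context $\Phi$ over a set
of variables $Y$ disjoint from~$X$, a model $M$ of~$\Phi$, and a finite set
$H$ of Horn clauses over $X\cup Y$, such that:
\begin{itemize}
\item[(I1)] $\Phi,H\vdash\theta$;
\item[(I2)] for every model $K$ of $\theta$ with a top, there is a zigzag $Z$
from $K$ to $M$ such that $V(w)\cup V(m)$ satisfies $H$ whenever
$(w,m)\in Z$.
\end{itemize}
For an $(L\cup\{\theta\})$-context $\Gamma$, we then let $\Gamma^*$ be the
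$L$-context in which every instance of $\theta$ is replaced by the
corresponding instance of $\Phi\cup H$, each time with a fresh copy of~$Y$.
The next proof uses the fibre product familiar from amalgamation
arguments~\cite{Maksimova}.

\begin{lemma}\label{lem:replace}
Let $L$ implement $\theta$, and let $\Gamma\vdash g$ be a $\bot$-free
$(L\cup\{\theta\})$-judgement. Then every model of $\Gamma^*$ forces
$\Gamma$, and $\Gamma\vdash g$ is provable iff $\Gamma^*\vdash g$ is.
\end{lemma}

\begin{proof}
The first claim and the implication from left to right follow from~(I1).
Let $K$ be a countermodel of $\Gamma\vdash g$ with a top. For each of the $k$
instances of $\theta$ in $\Gamma$, condition (I2) gives a zigzag $Z_j$ from
$K$ to a copy $M_j$ of~$M$. Order the set
\[
\{(w,m_1,\dots,m_k)\mid (w,m_j)\in Z_j\text{ for }j=1,\dots,k\}
\]
componentwise, and let a tuple force the variables forced by its components.
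The projection to $K$ is a p-morphism by (forth). So is the projection to
$M_j$: to raise $m_j$, first raise $w$ by (back), and then the other
components by (forth). Hence all tuples force $\Gamma$ and the copies
of~$\Phi$. They force the copies of $H$ by~(I2). Any tuple whose first
component is the root of $K$ generates a countermodel of $\Gamma^*\vdash g$.
\end{proof}

\subsubsection*{Switches}

A \emph{switch} for $L$ consists of an $L$-context $\Gamma$, variables
$p,q,g$, and a model~$M$ such that:
\begin{itemize}
\item[(S1)] $\Gamma,\,p\to q\vdash g$ is provable;
\item[(S2)] $M$ is a countermodel of $\Gamma\vdash g$;
\item[(S3)] some state $v$ of $M$ forces $p\to q$ but not $p$;
\item[(S4)] all final states of $M$ force $p\to q$.
\end{itemize}
Informally, whoever refutes $g$ must turn $p$ on somewhere while $q$ is still
off. But one can also leave the root towards $v$, where no such obligation
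remains and $p$ is off.

\begin{lemma}\label{lem:sigma}
If $L$ has a switch, then $L$ implements
$\sigma(x,y,z)=((x\to y)\to z)\wedge(x\to z)$.
\end{lemma}

\begin{proof}
Take $\Phi=\Gamma$ and $M$ from the switch, with $x,y,z$ fresh, and let
\[
H=\{p\to x,\ \ p\to y\to q,\ \ g\to z,\ \ x\to z\}.
\]
From $H$ and $x\to y$ we derive $p\to q$, then $g$ by (S1), and then~$z$. This
gives~(I1).

Let $K$ be a model of $\sigma$ with a top. Put $(w,m)$ in $Z$ in each of the
following cases:
\begin{itemize}
\item[(A)] $w\notforces z$, and $m$ is the root of $M$;
\item[(B)] $w\forces x$ and $w\notforces y$;
\item[(C)] $w\forces z$, $m\forces p\to q$, and if $m\forces p$ then
$w\forces x$.
\end{itemize}
The root of $M$ forces neither $p$ nor $g$, and in case (B) we have
$w\forces z$. It follows that $H$ holds in all three cases. Every $w$ is
related to the root of $M$ by (A) or to $v$ by~(C).

For (forth), let $w\le w'$. In case (A), keep $m$ if $w'\notforces z$, and
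otherwise move to~$v$. In case (B), keep $m$ if $w'\notforces y$. Otherwise
move to a final state above~$m$, which gives (C) by~(S4). In case (C),
keep~$m$.

For (back), let $m\le m'$. In case (A) we have $w\notforces x\to y$, so $w$
sees a state as in~(B). In case (B), keep~$w$. In case (C), move to the top
of~$K$.
\end{proof}

\subsubsection*{Complexity}

We now encode quantified Boolean formulas in the manner of
Statman~\cite{Statman}. The point to check is that the extra conjunct
$x\to z$ of $\sigma$ does no harm.

\begin{proposition}\label{prop:hard}
If $L$ has a switch, then $\Prov(L)$ is \pspace-complete. Moreover, for every
$n$ there is an unprovable $L$-judgement with $O(n)$ occurrences of atoms,
all of whose countermodels have at least $2^n$ states.
\end{proposition}

\begin{proof}
Truth of sentences $\Psi=Q_1x_1\dots Q_nx_n\,\psi$, with $\psi$ in disjunctive
normal form, is \pspace-complete~\cite{SM}. Represent the literals $x_i$ and
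$\neg x_i$ by variables $x_i^1$ and $x_i^0$. Let $\Delta$ consist of the
following formulas, for $i=1,\dots,n$ and $b=0,1$:
\begin{enumerate}
\item $\sigma(x_i^b,g_i,z_i^b)$;
\item $z_i^b\to g_{i-1}$ if $Q_i=\exists$, and
$z_i^0\to z_i^1\to g_{i-1}$ if $Q_i=\forall$;
\item $T\to g_n$ for each disjunct of $\psi$, where $T$ is the set of variables
representing its literals.
\end{enumerate}
We claim that $\Delta\vdash g_0$ iff $\Psi$ is true. By
Lemmas~\ref{lem:replace} and~\ref{lem:sigma}, the judgement
$\Delta^*\vdash g_0$ then gives the required reduction.

Call a binary word $s=b_1\dots b_i$, where $i\le n$, \emph{true} if
$Q_{i+1}x_{i+1}\dots Q_nx_n\,\psi$ holds under $x_j=b_j$ for $j\le i$, and
\emph{false} otherwise. Put $X_s=\{x_1^{b_1},\dots,x_i^{b_i}\}$. If $s$ is
true, then $\Delta,X_s\vdash g_i$. For $i=n$ this follows from~(3). For $i<n$
it follows by downward induction: each true word $sb$ gives
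$\Delta,X_s\vdash z_{i+1}^b$ by~(1), and then (2) applies. In particular,
$\Delta\vdash g_0$ if $\Psi$ is true.

Suppose that $\Psi$ is false. Take as states the words all of whose prefixes,
including the word itself, are false. Order them by the prefix relation.
Every state extends to a state of length~$n$. Let
\begin{itemize}
\item $s\forces x_i^b$ iff $x_i^b\in X_s$;
\item $s\forces g_i$ iff $|s|>i$;
\item $s\forces z_i^b$ iff no state properly extending $s$ has length $i$ and
ends in~$b$.
\end{itemize}
These conditions are monotone. If $s\forces x_i^b$, then $|s|\ge i$, so
$s\forces z_i^b$. If $s\notforces z_i^b$, then $s$ sees a state forcing
$x_i^b$ but not~$g_i$. Thus (1) is forced. If $s\notforces g_{i-1}$, extend
$s$ to a state $s'$ of length $i-1$. Both $s'0$ and $s'1$ are states when
$Q_i=\exists$, and at least one of them is when $Q_i=\forall$. Thus (2) is
forced. No state forces all premises of a clause~(3), since states of length
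$n$ falsify~$\psi$. The root does not force $g_0$, and the claim follows.

For the last assertion let all quantifiers be existential, and let
$\psi=\bigvee_i(x_i\wedge\neg x_i)$. Every countermodel of
$\Delta^*\vdash g_0$ forces~$\Delta$. By induction on $i$, using (1) and (2),
for every word $s$ of length $i$ it has a state forcing $X_s$ but not~$g_i$.
For $i=n$ these states are pairwise distinct by~(3).
\end{proof}

\section{A criterion for linear countermodels}\label{sec:linear}

In this section and the next, $L$ is positive and judgements are $\bot$-free.

\begin{lemma}\label{lem:noswitch}
If $L$ has no switch, then $L$ has the linear model property.
\end{lemma}

\begin{proof}
Let $\Gamma\vdash g$ be unprovable, and let $X$ be its set of variables.
Extend $\Gamma$ to $\Gamma'$ by a maximal set of clauses $p\to q$, with
$p,q\in X$, that leaves $g$ unprovable. Let $M$ be a countermodel of
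$\Gamma'\vdash g$ with a top. If $M\notforces p\to q$, then $\Gamma',p,q,g,M$
satisfy (S1) by maximality, and they clearly satisfy (S2) and~(S4). So (S3)
fails. That is, for $p,q\in X$:
\begin{quote}
$(*)$\quad If some state forces $p$ but not $q$, then every state not forcing
$p$ sees such a state.
\end{quote}

It follows that $M$ forces $p\to q$ or $q\to p$. For otherwise take a maximal
state among those forcing exactly one of $p,q$. By $(*)$ it sees a state
forcing only the other one, which is absurd. So the truth sets of the
variables form a chain under inclusion, and hence so do the
valuations~$V(w)$.

It remains to show that $w\mapsto V(w)$ is a p-morphism onto the latter chain,
which is then a linear countermodel. Let $V(w)\subsetneq V(u)$. If $V(u)=X$,
then the top has the same valuation as~$u$. Otherwise choose $p\in V(u)$ with
the least truth set, and $q\in X\setminus V(u)$ with the greatest truth set.
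A state has the valuation $V(u)$ iff it forces $p$ but not~$q$. Since
$w\notforces p$, it sees such a state by~$(*)$.
\end{proof}

\subsubsection*{Local and sweepable formulas}

A positive formula $\varphi$ is \emph{local} if, in every model of $\varphi$,
the valuation of the root satisfies $\varphi$ classically.

Let $w_0,\dots,w_n$ be a list of all states of a model $M$, without
repetitions, such that $w_i\le w_j$ implies $i\le j$. The \emph{sweep} of $M$
along this list is the linear model $0<1<\dots<n$ with
\[
V(i)=V(w_i)\cap V(w_{i+1})\cap\dots\cap V(w_n).
\]
Its timing is $x\mapsto\max\{i+1\mid w_i\notforces x\}$, and $V(0)=V(w_0)$. A
positive formula $\varphi$ is \emph{sweepable} if all sweeps of all models of
$\varphi$ force~$\varphi$.

Horn clauses have both properties, because their Boolean models are closed
under intersection. Both properties pass from a scheme to its $\bot$-free
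instances.

\begin{example}\label{ex:props}
The formula $p\to q\vee r$ is local. It is not sweepable: a root with the
valuation $\varnothing$ below two final states $\{p,q\}$ and $\{p,r\}$ has the
sweep $\varnothing,\{p\},\{p,r\}$. The formula $(p\to q)\to p$ is not local,
as the chain $\varnothing,\{p\}$ shows. We shall see in
Lemma~\ref{lem:ordertwo} that it is sweepable.
\end{example}

The second formula in this example is present whenever locality fails.

\begin{lemma}\label{lem:pi}
If $L$ contains a formula that is not local, then $L$ implements~$\pi$. If in
addition $L$ has the linear model property, then so does $L\cup\{\pi\}$.
\end{lemma}

\begin{proof}
Let $\varphi\in L$, and let $M$ be a model of $\varphi$ with a top, whose root
valuation $A$ falsifies~$\varphi$. Let $B$ be the set of the variables of
$\varphi$ outside~$A$. With $p,q$ fresh, put
\[
\Phi=\{\varphi\}\cup A,\qquad
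H=\{q\to p\}\cup\{q\to y,\ y\to p\mid y\in B\}.
\]
For (I1) we must derive $p$ from $\Phi$, $H$, and $p\to q$. In a countermodel,
take a maximal state $w$ not forcing~$p$. It forces $A$ and no member of~$B$,
while its proper successors force all of $A\cup B$. Deleting these successors
shows that $A$ satisfies $\varphi$ classically, a contradiction.

For (I2), let $K\forces\pi(p,q)$. Relate a state $w$ of $K$ to the root of $M$
if $w\notforces p$, to all states of $M$ if $w\forces p$ and $w\notforces q$,
and to the top of $M$ if $w\forces q$. All these pairs satisfy~$H$. For
(forth), keep $m$ unless $w'\forces q$, in which case move to the top. For
(back), keep $w$ if $w\forces p$. Otherwise $w\notforces p\to q$, so $w$ sees
a state related to all of~$M$.

Finally, if an $(L\cup\{\pi\})$-judgement $\Gamma\vdash g$ is unprovable, then
so is $\Gamma^*\vdash g$ by Lemma~\ref{lem:replace}. A linear countermodel of
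the latter is also a countermodel of the former.
\end{proof}

The linear model property only promises \emph{some} linear model. To obtain a
prescribed sweep, we apply it to a large Boolean cube and find the sweep
inside the result. The following observation does the work for which one
might otherwise use a product Ramsey theorem, as in~\cite{BK}.

\begin{lemma}\label{lem:blocks}
Let $|B|=2^n-1$, and let $\tau$ assign numbers to the subsets of $B$ so that
$S\subsetneq S'$ implies $\tau(S)<\tau(S')$. Then there are disjoint nonempty
sets $B_1,\dots,B_n\subseteq B$ such that
$\tau(B_1\cup\dots\cup B_{i-1})<\tau(B_i)$ for $i=1,\dots,n$.
\end{lemma}

\begin{proof}
For $n=0$ there is nothing to prove. For $n>0$, split $B$ into two sets of size
$2^{n-1}-1$ and a single point~$z$. By induction each of the two sets contains
a suitable sequence of length $n-1$. Let the unions of these sequences be $U$
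and $U'$, named so that $\tau(U)\le\tau(U')$. Append $B_n=U'\cup\{z\}$ to the
sequence with union~$U$.
\end{proof}

\begin{lemma}\label{lem:sweep}
If $L\cup\{\pi\}$ has the linear model property, then every $\varphi\in L$ is
sweepable.
\end{lemma}

\begin{proof}
Let $M\forces\varphi$, and let $w_0,\dots,w_n$ be a list defining a sweep. Take
a set $B$ with $2^n$ elements, and order its subsets by inclusion. For each
downward closed family $D$ of subsets, introduce a variable $p_D$ forced
exactly outside~$D$. We call this model the cube. Let $\Gamma$ consist of
$p_\varnothing$ and all those instances of $\varphi$, $\pi$, and
$p\to q\to r$ over the variables $p_D$ that are forced in the cube. The cube
is a countermodel of $\Gamma\vdash p_{\{\varnothing\}}$. Hence some timing $t$
satisfies $\Gamma$ and has $t(p_{\{\varnothing\}})>0$.

The Horn clauses in $\Gamma$ give $t(p_\varnothing)=0$ and
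$t(p_{D\cup D'})=\max(t(p_D),t(p_{D'}))$. Write ${\downarrow}S$ for the family
of all subsets of $S$, and put $\tau(S)=t(p_{{\downarrow}S})$. Then
\[
t(p_D)=\max\{\tau(S)\mid S\in D\},
\]
and all values of $\tau$ are positive. If $S\subsetneq S'$, then the cube
forces $\pi(p_{{\downarrow}S},p_{{\downarrow}S'})$, since every subset of $S$
sees $S'$, which forces the first variable but not the second. Therefore
$\tau(S)<\tau(S')$. Apply Lemma~\ref{lem:blocks} to $B$ with one point
removed, and obtain $B_1,\dots,B_n$.

Add a new top to~$M$. We map the cube to the resulting model by a variant of
the usual map that takes a chain in a poset to its greatest element. If
$S\subseteq B_1\cup\dots\cup B_n$ and the set
\[
\{w_0\}\cup\{w_i\mid S\cap B_i\ne\varnothing\}
\]
is a chain in $M$, let $f(S)$ be its greatest element. In all other cases let
$f(S)$ be the new top. The map $f$ is monotone, and $f(B)$ is the top. If
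$f(S)=w_i<w_j$, then $f(S\cup B_j)=w_j$. So $f$ is a p-morphism.

For a variable $x$ of $\varphi$, let $D_x=\{S\mid f(S)\notforces x\}$. The
instance of $\varphi$ in which each $x$ is replaced by $p_{D_x}$ is forced in
the cube, so it belongs to~$\Gamma$. Thus $\varphi$ is satisfied by the timing
\[
x\mapsto t(p_{D_x})=\max\{\tau_i\mid w_i\notforces x\},\qquad
\text{where }\tau_i=\max\{\tau(S)\mid f(S)=w_i\}.
\]
Now $f(S)=w_i$ implies $S\subseteq B_1\cup\dots\cup B_i$, because the list
respects the order of~$M$. Also $f(\varnothing)=w_0$, and $f(B_i)=w_i$ for
$i\ge1$. Hence
\[
0<\tau_{i-1}\le\tau(B_1\cup\dots\cup B_{i-1})<\tau(B_i)\le\tau_i
\qquad(i=1,\dots,n).
\]
So the above timing is a rescaling of the timing of the sweep, and the sweep
forces~$\varphi$.
\end{proof}

The lemmas of this section combine as follows.

\begin{theorem}\label{thm:linear}
For a finite set $L$ of positive schemes the following are equivalent:
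\begin{enumerate}
\item $L$ has no switch;
\item $L$ has the linear model property;
\item all members of $L$ are local, or all members of $L$ are sweepable.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:noswitch} gives (1)$\Rightarrow$(2). The converse follows from
Proposition~\ref{prop:hard}, because a linear countermodel for $N$ variables
needs at most $N+1$ states. Lemmas~\ref{lem:pi} and~\ref{lem:sweep} give
(2)$\Rightarrow$(3). For (3)$\Rightarrow$(2), replace any countermodel by its
root alone, or by one of its sweeps, respectively.
\end{proof}

\section{Below polynomial space}\label{sec:below}

If $L$ has the linear model property, then $\Prov(L)$ is in \conp, since a
timing with values in $\{0,\dots,N\}$ certifies unprovability. We now separate
the polynomial cases from the \conp-complete ones.

A positive formula is \emph{max-closed} if the timings satisfying it are closed
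under pointwise maximum. It is \emph{classically Horn} if this holds for
timings with values in $\{0,1\}$, that is, if its Boolean models are closed
under intersection. Horn clauses have both properties, and both pass to
$\bot$-free instances. Call $L$ \emph{easy} if
\begin{itemize}
\item all members of $L$ are local and classically Horn, or
\item all members of $L$ are sweepable and max-closed.
\end{itemize}

\subsection{Easy sets: class P}

\begin{lemma}\label{lem:easy}
If $L$ is easy, then $\Prov(L)$ is in \textup{P}.
\end{lemma}

\begin{proof}
We follow~\cite{JC}. Let $\Gamma\vdash g$ have $N$ variables. Put $d=1$ in the
first case of the definition and $d=N$ in the second. Consider only timings
with values in $\{0,\dots,d\}$. The judgement is unprovable iff one of them
satisfies $\Gamma$ and is positive at~$g$.

Start with the timing $u$ constantly equal to~$d$. While $u$ fails to satisfy
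some $\gamma\in\Gamma$, replace it, on the variables of $\gamma$, by the
greatest timing below $u$ that satisfies~$\gamma$. This timing exists, since
the zero timing satisfies $\gamma$ and the satisfying timings are closed under
maximum. For an instance of a scheme it is found by exhaustive search over a
bounded number of variables. For a Horn clause one lowers the target to the
maximum of the premises.

Every timing satisfying $\Gamma$ stays below~$u$. After at most $dN$ rounds,
$u$ itself satisfies~$\Gamma$. The judgement is then provable iff $u(g)=0$.
\end{proof}

\subsection{The other linear cases: class co-NP}

\begin{lemma}\label{lem:conp}
If $L$ has the linear model property and is not easy, then $\Prov(L)$ is
\conp-hard.
\end{lemma}

\begin{proof}
If all members of $L$ are local, then one of them is not classically Horn.
Otherwise all are sweepable by Theorem~\ref{thm:linear}, so one of them is not
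max-closed. In either case some $\varphi\in L$ is satisfied by timings
$t_1,t_2$ with values in a set $\{0,\dots,d\}$, but not by
$u=\max(t_1,t_2)$. In the first case we take $d=1$, and the construction below
does not use~$\pi$. In the second case Lemmas~\ref{lem:replace}
and~\ref{lem:pi} allow us to replace $L$ by $L\cup\{\pi\}$, which still has
the linear model property.

Call a set $J$ of variables of $\varphi$ \emph{attainable} if some timing
$t\le u$ satisfies $\varphi$ and agrees with $u$ on~$J$. Sets with at most one
element are attainable, by $t_1$ or~$t_2$. The set of all variables is not. Fix
a minimal unattainable set $J$ and two distinct variables $x,y\in J$.

Satisfiability is NP-complete for CNF formulas in which every clause has only
positive or only negative literals~\cite[problem LO2]{GJ}. Let $\Psi$ be such
a formula, with variables numbered $1,\dots,n$. Take variables
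$s_0,\dots,s_d$, and copies $v^1,\dots,v^n$ of every variable $v$
of~$\varphi$. Let $\Gamma$ consist of:
\begin{enumerate}
\item $s_0$, and $\pi(s_i,s_{i+1})$ for $1\le i<d$;
\item for each $k=1,\dots,n$, the $k$-th copy of $\varphi$, the clauses
$s_{u(v)}\to v^k$ for all $v$, and the clauses $v^k\to s_{u(v)}$ for
$v\in J\setminus\{x,y\}$;
\item $\{x^k\mid k\in I\}\to s_{u(x)}$ for each positive clause of $\Psi$ with
the set of variables $I$;
\item $\{y^k\mid k\in I\}\to s_{u(y)}$ for each negative clause of $\Psi$ with
the set of variables $I$.
\end{enumerate}
By (1), the linear model property, and rescaling, $\Gamma\vdash s_1$ is
unprovable iff some timing with $t(s_i)=i$ for all $i$ satisfies~$\Gamma$. For
such a timing, (2) says that each copy satisfies $\varphi$, lies below $u$,
and agrees with $u$ on $J\setminus\{x,y\}$. Given this, (3) says that
$t(x^k)=u(x)$ for some $k\in I$, and (4) says that $t(y^k)=u(y)$ for some
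$k\in I$.

If such a timing exists, make the variable $k$ true iff $t(x^k)=u(x)$. Since
$J$ is unattainable, $t(y^k)=u(y)$ implies that $k$ is false. So $\Psi$ is
satisfied. Conversely, take a valuation satisfying~$\Psi$. On the $k$-th copy
use a timing that attains $J\setminus\{y\}$ if $k$ is true, and one that
attains $J\setminus\{x\}$ if $k$ is false. This satisfies~$\Gamma$. Thus
$\Gamma\vdash s_1$ is provable iff $\Psi$ is unsatisfiable.
\end{proof}

\subsection{The trichotomy}

\begin{lemma}\label{lem:decide}
It is decidable whether a positive formula is local, sweepable, max-closed, or
classically Horn.
\end{lemma}

\begin{proof}
Let $X$ be the set of variables of~$\varphi$. For the last two properties it
suffices, by rescaling, to inspect timings with values in
$\{0,\dots,2|X|\}$. The formula is local iff
$\varphi,A\vdash\bigvee(X\setminus A)$ for every valuation $A\subseteq X$ that
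falsifies it.

Suppose that $M\forces\varphi$, but the sweep along $w_0,\dots,w_n$ does not
force~$\varphi$. Let the \emph{type} of a state be the set of subformulas of
$\varphi$ it forces. Keep $w_0$ and the last state of each type in the list.
Put $w_i\sqsubseteq w_j$ if $i\le j$ and the type of $w_i$ is contained in that
of~$w_j$. By induction on subformulas, the kept states have the same types in
the new model. Indeed, if $w_j\ge w_i$ witnesses the failure of an implication
at $w_i$, then the last state of the type of $w_j$ is a witness with respect
to~$\sqsubseteq$. For each variable, the last state not forcing it is kept, if
there is one. So the timing of the sweep is only rescaled. It is therefore
enough to inspect models with at most $2^\ell+1$ states, where $\ell$ is the
number of subformulas.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $L$ be a finite set of positive schemes.
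\begin{enumerate}
\item If $L$ is easy, then $\Prov(L)$ is in \textup{P}.
\item If $L$ is not easy, but all its members are local or all are sweepable,
then $\Prov(L)$ is \conp-complete.
\item Otherwise $\Prov(L)$ is \pspace-complete. In particular, every formula of
full \textup{IPC} can be translated in logarithmic space into an
$L$-judgement that is provable iff the formula is.
\end{enumerate}
It is decidable which case applies to~$L$. In cases \textup{(1)} and
\textup{(2)}, an unprovable $L$-judgement has a linear countermodel with
linearly many states. In case \textup{(3)}, countermodels may need
exponentially many states in the number of occurrences of atoms.
\end{theorem}

\begin{proof}
Part (1) is Lemma~\ref{lem:easy}. In cases (1) and (2) the linear model
property holds by Theorem~\ref{thm:linear}, so part (2) follows from
Lemma~\ref{lem:conp}. In case (3), Theorem~\ref{thm:linear} provides a switch,
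and Proposition~\ref{prop:hard} applies. The translation exists because IPC is
in \pspace. Decidability follows from Lemma~\ref{lem:decide}.
\end{proof}

\section{Order three and negation}\label{sec:two}

\subsection{Formulas of order three: a syntactic test}

Suppose that the schemes are positive implicational formulas of order at most
two. Then $L$-judgements, written as $\Gamma\to g$, have order at most three,
as in the main theorem of~\cite{SUZ}. For such schemes the conditions of
Theorem~\ref{thm:main} can be stated without Kripke models.

A scheme has the form $\varphi=H\to r$, where $H$ is a set of Horn clauses.
Provable schemes can be dropped, so assume $H\nvdash r$. Define the sets of
variables
\[
C=\{x\mid H\vdash x\},\qquad D=\{x\mid H,r\vdash x\},
\]
and let $H_D$ consist of the clauses of $H$ that mention only variables in~$D$.
We call $\varphi$ \emph{absorbing} if every clause of $H$ follows from~$H_D$. A
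\emph{Peirce clause} is a formula
\[
c_1\to\dots\to c_k\to(r\to d_1)\to\dots\to(r\to d_l)\to r,
\]
where $k,l\ge0$ and all letters are variables. It is a Horn rule whose premises
$d_j$ may be proved with the help of the conclusion. Circular rules of a
similar kind appear in the contract logic of Bartoletti and Zunino~\cite{BZ}.

\begin{lemma}\label{lem:ordertwo}
Let $\varphi=H\to r$ be as above.
\begin{enumerate}
\item $\varphi$ is sweepable iff it is absorbing.
\item $\varphi$ is sweepable and max-closed iff it is equivalent to a Peirce
clause.
\item If $\varphi$ is local, then it is equivalent to the Horn clause $C\to r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a valuation \emph{closed} if it satisfies~$H$. Then $C$ is the least
closed set, $D$ is the least closed set containing $r$, and $r\notin C$. A
clause of $H$ with all premises in $D$ belongs to~$H_D$. Hence $S$ satisfies
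$H_D$ iff $S\cap D$ is closed.

(1) If $\varphi$ is not absorbing, then some $S$ is not closed although
$S\cap D$ is. Take a root with the valuation $C$ below two final states with
the valuations $S$ and~$D$. The first two states do not force $H$, and the
third forces~$r$. So this is a model of~$\varphi$. Its sweep $C,\,S\cap D,\,D$
forces $H$ but not~$r$.

Conversely, let $\varphi$ be absorbing. We may assume $H=H_D$. Suppose that the
sweep of a model of $\varphi$ along $w_0,\dots,w_n$ has a state forcing $H$ but
not $r$, and let $i$ be the last such state. If $i<n$, then $i+1$ forces $H$
and $r$, hence all of~$D$. Thus every $w_j$ with $j>i$ forces $D$, and
$V(w_i)\cap D=V(i)\cap D$. So $H$ holds classically at $w_i$ and at all its
successors. It follows that $w_i\forces H$, and so $w_i\forces r$. As $r\in D$,
we get $r\in V(i)$, a contradiction.

(2) An unprovable Peirce clause is absorbing, hence sweepable. A timing
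satisfies it iff $t(r)\le\max_i t(c_i)$ or $t(r)<\max_j t(d_j)$. The maximum of
two such timings inherits this condition from the one with the larger value
at~$r$.

Conversely, let $\varphi$ be sweepable and max-closed. By (1) we may assume
$H=H_D$. Let $C\subseteq S\subseteq D\setminus\{r\}$. The valuation
$C\cup\{r\}$ satisfies $\varphi$, while its intersection with $S$, which is
$C$, does not. So $S$ falsifies $\varphi$, and is therefore closed. Thus the
closed subsets of $D$ are exactly these sets $S$ and $D$ itself. This means
that $H$ is equivalent to $C\cup\{r\to d\mid d\in D\}$.

(3) If some $S\supseteq C$ is not closed, then the chain $C,S$ forces
$\varphi$, although $C$ falsifies it. So for a local $\varphi$ all supersets of
$C$ are closed, and $H$ is equivalent to~$C$.
\end{proof}

Horn clauses are Peirce clauses, so Theorem~\ref{thm:main} and
Lemma~\ref{lem:ordertwo} yield the following.

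\begin{theorem}\label{thm:orderthree}
Let $L$ be a finite set of unprovable positive implicational formulas of order
at most two. If all of them are equivalent to Peirce clauses, then $\Prov(L)$
is in \textup{P}. If all are absorbing, but not all are equivalent to Peirce
clauses, then it is \conp-complete. If one of them is not absorbing, then it is
\pspace-complete.
\end{theorem}

This accounts for the three schemes in the introduction. The first is a Peirce
clause. The second is absorbing, but it is classically equivalent to
$p\vee q$, so it is not max-closed. For the third we have $D=\{q\}$ and
$H_D=\varnothing$.

\begin{example}\label{ex:union}
Beyond order two, hardness need not come from a single scheme. Peirce's law
$((p\to q)\to p)\to p$ is a classical tautology, hence local and classically
Horn. It is not sweepable: it is forced by a root $\varnothing$ below two final
states $\varnothing$ and $\{p\}$, but not by the sweep
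$\varnothing,\varnothing,\{p\}$. The scheme $(p\to q)\to p$ is not local. So
each of
\[
(p\to q)\to p\qquad\text{and}\qquad((p\to q)\to p)\to p
\]
gives a problem in P, while together they give a \pspace-complete problem.
\end{example}

\subsection{Above order two plus}

So far $\bot$ could be substituted for a variable, but a scheme could not
insist on it. The \conp-complete fragment called \emph{order two plus}
in~\cite{SUZ} does insist on it, since its assumptions are Horn clauses over
literals. We now consider sets $L$ that contain $\neg p\to q$. In an
$L$-context, the formulas $\neg a\to b$ and $b\to a\to\bot$ define a fresh
variable $b$ as a \emph{name} of $\neg a$. So these sets subsume order two
plus. Conjunctions can be named by Horn clauses. Disjunctions can be named too
if $p\to q\vee r$ belongs to~$L$. Every model extends uniquely to such names.

For $A\subseteq X$, with $X$ a given finite set of variables, let $\chi_A$ be
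the conjunction of the variables in $A$ and the negations of those in
$X\setminus A$. A state forces $\neg\chi_A$ iff it sees no final state whose
valuation on $X$ is~$A$.

\begin{lemma}\label{lem:nodisj}
Suppose that $L$ contains $\neg p\to q$, that $\vee$ does not occur in $L$, and
that $L$ has no switch. Then every unprovable $L$-judgement with $N$ variables
has a countermodel with at most $N$ non-final states.
\end{lemma}

\begin{proof}
Let $X$ be the set of variables of the judgement $\Gamma\vdash g$, and let
$F=X\cup\{\neg\chi_A\mid A\subseteq X\}$. Extend $\Gamma$ by definitions of
names $p_\alpha$ for the conjunctions of all sets $\alpha\subseteq F$. Then add
a maximal set of clauses $p_\alpha\to x$, with $x\in X$, that leaves $g$
unprovable. Let $M$ be a countermodel of the result, and let $\alpha_w$ be the
set of members of $F$ forced at~$w$. If a final state $u$ forces $\alpha_w$,
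then $w$ sees a final state $u'$ with the same valuation on $X$, and hence
with $\alpha_{u'}=\alpha_u$.

For $x\in X$, call a state \emph{$x$-critical} if it is not final and is
maximal among the states not forcing~$x$. Let $w$ be $x$-critical, and put
$p=p_{\alpha_w}$. All final states above $w$ force $x$, so all final states of
$M$ force $p\to x$. The state $w$ does not force it. Thus (S1), (S2), and (S4)
hold with $q=x$, and (S3) must fail. Every state not forcing $\alpha_w$
therefore sees a state that forces $\alpha_w$ but not~$x$. A maximal such state
is $x$-critical. We have shown:
\begin{quote}
$(**)$\quad If $w$ is $x$-critical, then every state not forcing $\alpha_w$ has
an $x$-critical proper successor.
\end{quote}
An $x$-critical state has no such successor. So all $x$-critical states force
one another's sets $\alpha_w$, and these sets coincide.

Let $W$ consist of the final and the critical states. We use a standard
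property of formulas without disjunction, cf.~\cite{RHJ}: if $\psi$ is such a
formula over $X$, then every maximal state not forcing $\psi$ belongs to~$W$.
This is clear for atoms. A maximal state not forcing $\psi_1\wedge\psi_2$ is
such a state for $\psi_1$ or for $\psi_2$, and one for $\psi_1\to\psi_2$ is
such a state for~$\psi_2$. It follows by induction that restricting $M$ to $W$
preserves the forcing of these formulas. It also follows that some $w_0\in W$
does not force~$g$.

Order the set $\{\alpha_w\mid w\in W\}$ by inclusion, with $\alpha$ forcing the
variables in $\alpha\cap X$. The map $w\mapsto\alpha_w$ is a p-morphism on~$W$.
Indeed, let $\alpha_w\subsetneq\alpha_u$ with $w,u\in W$. Then $w$ sees some
$u'\in W$ with $\alpha_{u'}=\alpha_u$. This was noted above if $u$ is final,
and it follows from $(**)$ if $u$ is critical. So the part of the image above
$\alpha_{w_0}$ is a countermodel of $\Gamma\vdash g$. Its non-final states are
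images of critical states, and there is at most one for each $x\in X$.
\end{proof}

For a model $M$, let $M^\flat$ be its restriction to the root and the final
states. Call $\varphi$ \emph{shallow} if $M\forces\varphi$ always implies
$M^\flat\forces\varphi$. Horn clauses and instances of shallow formulas are
shallow.

\begin{lemma}\label{lem:shallow}
If $L$ contains $\neg p\to q$, $\,p\to q\vee r$, and a formula $\varphi$ that
is not shallow, then $L$ has a switch.
\end{lemma}

\begin{proof}
Let $M\forces\varphi$ and $M^\flat\notforces\varphi$. The root of $M$ is then
not final. Let $X$ be the set of variables of $\varphi$, let $A$ be the
valuation of the root, and let $\mathcal F$ be the set of valuations of final
states. Let $M_0$ have a root with the valuation $A$ and, above it, one final
state for each $B\in\mathcal F$. It is a p-morphic image of $M^\flat$, so
$M_0\notforces\varphi$.

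Add to $M$ a copy $v$ of one of its final states, placed above the root only.
The model still forces $\varphi$, since mapping $v$ to its original is a
p-morphism. Interpret three fresh variables as follows: $g$ holds everywhere
except at the root, $p$ holds everywhere except at the root and at $v$, and $q$
holds at the final states. The model now forces $\varphi$, all members of $A$,
and the formulas
\[
\begin{gathered}
x\to g\quad(x\in X\setminus A),\qquad
\neg\chi_B\to g\quad(B\in\mathcal F),\qquad \neg\neg g,\\
g\to p\vee q,\qquad q\to\textstyle\bigvee_{B\in\mathcal F}\chi_B.
\end{gathered}
\]
Using names, write all these formulas as an $L$-context~$\Gamma$. Conditions
(S2), (S3), and (S4) are immediate.

If (S1) fails, take a maximal state $w$ not forcing $g$ in a model of $\Gamma$
and $p\to q$. It is not final, and its valuation on $X$ is~$A$. Each proper
successor forces $g$, hence $q$, hence $\chi_B$ for some $B\in\mathcal F$.
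Every $B\in\mathcal F$ occurs in this way, since $w\notforces\neg\chi_B$. So
the states above $w$ map p-morphically onto $M_0$, with $w$ going to the root.
This contradicts $w\forces\varphi$.
\end{proof}

\begin{theorem}\label{thm:neg}
Let $L$ be a finite set of formulas that contains $\neg p\to q$.
\begin{enumerate}
\item Suppose that $\vee$ does not occur in~$L$. Then $\Prov(L)$ is
\pspace-complete if $L$ has a switch, and \conp-complete otherwise.
\item Suppose that $L$ contains $p\to q\vee r$. Then $\Prov(L)$ is
\conp-complete if all members of $L$ are shallow, and \pspace-complete
otherwise.
\end{enumerate}
\end{theorem}

\begin{proof}
The claims about \pspace{} follow from Proposition~\ref{prop:hard} and
Lemma~\ref{lem:shallow}.

In the remaining cases an unprovable judgement with $N$ variables has a
countermodel with at most $N$ non-final states, by Lemma~\ref{lem:nodisj} or by
passing to~$M^\flat$. Keep the root and the non-final states. For each
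non-final state and each subformula $\psi_1\to\psi_2$ of the judgement that
fails there, keep also one state above it that forces $\psi_1$ but
not~$\psi_2$. This preserves the forcing of subformulas and leaves a
countermodel of polynomial size. So the problem is in \conp.

For hardness, take a CNF formula and name the negations of its variables.
Write each clause as a Horn clause with the target $\bot$ and the complementary
literals as premises. The resulting $L$-context proves a fresh variable iff it
is classically unsatisfiable, because final states of models are Boolean
valuations. This holds iff the CNF formula is unsatisfiable.
\end{proof}

\section{Conclusions and further research}\label{sec:concl}

Over Horn clauses, a finite set of positive schemes either admits linear
countermodels or can express all of \pspace. The reduction of IPC to order
three is one instance of the second alternative, and
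Theorem~\ref{thm:orderthree} tells which assumptions of order two can be used
for it. No fragment covered by Theorem~\ref{thm:main} is NP-complete, or
complete for a higher level of the polynomial hierarchy, unless that hierarchy
collapses.

Two restrictions remain. First, we always admit all Horn clauses. The
NP-complete fragment \emph{order three minus} of~\cite{SUZ} restricts them and
uses two sorts of variables, so it lies outside our classification. It would be
interesting to know which complexities occur when Horn clauses are not
available for free. Second, schemes containing $\bot$ are covered only under
the hypotheses of Theorem~\ref{thm:neg}. We do not know whether the trichotomy
holds for all such schemes, or whether the existence of a switch is decidable
in part (1) of that theorem.

\end{document}
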